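# Counting Answers under Differential Privacy: a Characterization and a Converse to Group Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes, by a counting condition, the problems that can be solved under approximate differential privacy. Draw a random list of $N$ databases lying in a ball of radius $r$, and ask how many distinct answers a deterministic, non-private solver must give on it. For $r\approx\varepsilon^{-1}\ln(1/\delta)$ and $N\approx\delta^{-r}$, we show that a count polynomial in $1/\delta$ is sufficient for $(O(\varepsilon),O(\delta))$-privacy, at the price of answering for a database at distance at most $r$. The same condition is necessary for $(\varepsilon/2,\delta^{2r})$-privacy. This holds for every closeness notion, including the $\ell_\infty$ notion on weighted graphs. The proof rests on a new algorithm, denoted COVER, which also yields a converse to group privacy and an extension theorem for $\delta>0$. In all three results the exponent of $\delta$ is optimal up to a constant factor. We finally apply them to optimization and clustering on weighted graphs.

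**Keywords:** Differential Privacy · Group Privacy · Weighted Graphs

## 1 Introduction

Differential privacy [10] comes in a pure form and in an approximate form [9], which tolerates an additive slack $\delta$. The pure form is well understood in terms of counting. Lower bounds follow by packing many databases with incompatible answers in a small ball [14]. Beimel *et al.* [3] showed that the size of a random list of candidate answers characterizes pure private learning. Borgs *et al.* [4] proved that a pure private algorithm defined on some databases always extends to all of them.

Weighted graphs show how much changes when $\delta>0$. Sealfon [22] proposed to make the topology $(V,E)$ public and the weights private. Motivated by migration flows, Pinot *et al.* [20] let one individual change every weight by one, and obtained a spanning tree with error $O(|V|^2\log|V|)$. Hladík and Tětek [15] proved by packing that this is optimal for $\delta=0$. Yet Pagh *et al.* [19] showed that the optimal error drops to $\tilde\Theta(|V|^{3/2})$ for small positive $\delta$. Ordinary packing thus gives the wrong answer, and lower bounds are instead proved by fingerprinting or reconstruction attacks [6,16]. To our knowledge, no counting principle was known to govern approximate privacy for arbitrary problems and closeness notions.

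A related question arises from the experiments of [20], which protect families of ten migrants. Privacy for individuals implies privacy for groups, but the implication cannot be reversed for a fixed algorithm. One may ask whether it can be reversed by changing the algorithm.

**Contributions:** Our main contribution is a combinatorial quantity, the *answer count*, that characterizes approximate privacy (Theorem 3 and Corollary 1). It differs from ordinary packing in that the lists of databases have bounded length. In particular, up to the change of parameters in Corollary 1, every impossibility result for approximate privacy can be proved by counting the answers of deterministic algorithms. We also show that an algorithm which is $(k\varepsilon,\delta^k)$-private for groups of size $k$ can be made $(2\varepsilon,O(\delta))$-private for individuals (Theorem 4), and that approximately private algorithms can be extended (Theorem 5). Theorem 6 shows that the powers of $\delta$ in these statements are needed. The results are information-theoretic, and COVER is not efficient in general.

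## 2 Background on differential privacy

Let $\mathcal D$ be a set of databases with a symmetric closeness relation $\sim$. We write $d(x,y)$ for the least number of $\sim$-steps from $x$ to $y$. Algorithms take values in a finite set $\mathcal O$, possibly completed by a failure symbol $\bot$. None of our bounds depends on the size of $\mathcal O$ or of $\mathcal D$.

**Definition 1 ([9,10]).** *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private for groups of size $k$ if, for all $x,y$ with $d(x,y)\le k$ and every set of outputs $Z$,*
$$\mathbb P[\mathcal A(x)\in Z]\le e^{\varepsilon}\,\mathbb P[\mathcal A(y)\in Z]+\delta .$$
*When $k=1$, it is called $(\varepsilon,\delta)$-differentially private.*

**Theorem 1 (Group privacy [11]).** *If $\mathcal A$ is $(\varepsilon,\delta)$-differentially private and $d(x,y)\le k$, then $\mathbb P[\mathcal A(x)\in Z]\le e^{k\varepsilon}\left(\mathbb P[\mathcal A(y)\in Z]+k\delta\right)$ for every $Z$.*

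We also use the following minimax theorem.

**Theorem 2 ([12]).** *Let $K$ be a compact convex subset of a Hausdorff topological vector space and $\Lambda$ a convex set. If $f:K\times\Lambda\to\mathbb R$ is convex and continuous in its first argument and affine in its second, then $\min_K\sup_\Lambda f=\sup_\Lambda\min_K f$.*

In the sequel, $\varepsilon>0$, $\delta\in(0,1)$, and $r,k,N$ are positive integers.

## 3 Counting answers: a new setting

### 3.1 Notations

We identify a measure $\nu$ on $\mathcal O$ with a nonnegative vector, and write $|\nu|$ for its total mass. The symbols $\vee$ and $(\cdot)_+$ denote the pointwise maximum and positive part. We repeatedly use that
$$|(\mu-\nu)_+|=\max_Z\,\big(\mu(Z)-\nu(Z)\big),\qquad \Big(\bigvee_i\mu_i-\nu\Big)_+\le\sum_i(\mu_i-\nu)_+ . \tag{1}$$

A *problem* $\Pi$ has a domain $H\subset\mathcal D$ and assigns to each $x\in H$ a nonempty set $\Pi(x)\subset\mathcal O$ of valid answers. An algorithm on $\mathcal D$ *solves $\Pi$ with probability $\beta$* if $\mathbb P[\mathcal A(x)\in\Pi(x)]\ge\beta$ for all $x\in H$. The relaxed problem $\Pi^r$ accepts the answers that are valid for a nearby database:
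$$\Pi^r(x)=\bigcup\,\{\Pi(y): y\in H,\ d(x,y)\le r\}.$$

### 3.2 Motivating example

*Example 1.* An analyst turns a table of migrants into a weighted graph, then runs an $(\varepsilon,\delta)$-private clustering algorithm. The sketching step $\Phi$ merges duplicates, imputes missing roads and rounds counts. It is therefore stable only up to an additive slack, $d(\Phi x,\Phi y)\le d(x,y)+k$. Theorem 1 gives the parameter $2k\varepsilon$ to a family of $k$ migrants, but only $(k+1)\varepsilon$ to a single migrant, which may be meaningless.

Such a pipeline still offers a weak protection. An adversary who holds a long shortlist of nearby tables cannot tell which one was used. We will see that this is enough to recover differential privacy.

### 3.3 The answer count

An *$(r,N)$-list* is a nonempty set $Y\subset H$ of at most $N$ databases, all within distance $r$ of some $x\in\mathcal D$. A *solver* is any function $s$ on $H$ with $s(y)\in\Pi(y)$ for all $y$.

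**Definition 2.** *The answer count of $\Pi$ is*
$$L_\Pi(r,N)=\sup_\lambda\ \min_s\ \mathbb E_{Y\sim\lambda}\,\#\{s(y):y\in Y\},$$
*where $\lambda$ ranges over finitely supported distributions on $(r,N)$-lists and $s$ over solvers.*

The solver is deterministic, is subject to no privacy constraint, and knows $\lambda$. The following fractional version is easier to manipulate.

**Definition 3.** *A family $M=(M_y)_{y\in H}$ of probability distributions is valid if each $M_y$ is supported on $\Pi(y)$. Its spread is*
$$\sigma_M(r,N)=\sup\Big\{\,\Big|\bigvee_{y\in Y}M_y\Big| : Y\text{ an }(r,N)\text{-list}\Big\}.$$

If $y$ is uniform in $Y$, the best probability of guessing $y$ from a sample of $M_y$ is $|\bigvee_{y\in Y} M_y|/|Y|$. The spread thus measures the shortlist attack of Example 1. For a fixed list, its logarithm is known as the maximal leakage [17].

**Lemma 1.** *Some valid family satisfies $\sigma_M(r,N)\le L_\Pi(r,N)$. Every valid family satisfies $L_\Pi(r,N)\le(1+\ln N)\,\sigma_M(r,N)$.*

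*Proof.* Valid families form a product of simplices, which is compact and convex. The function $f(M,\lambda)=\mathbb E_{Y\sim\lambda}|\bigvee_{y\in Y}M_y|$ is convex and continuous in $M$, and affine in $\lambda$. If each $M_y$ is the point mass at $s(y)$, then $f$ is the expected number of distinct answers. Hence $\sup_\lambda\min_M f\le L_\Pi(r,N)$, and Theorem 2 gives the first claim.

The second claim uses correlated sampling [18]. Draw independent standard exponential variables $(\xi_o)_{o\in\mathcal O}$, and let $s(y)$ minimize $\xi_o/M_y(o)$ over the support of $M_y$. The minimum $T_y$ is a standard exponential variable. Fix a list $Y$ and let $\mu=\bigvee_{y\in Y}M_y$.

In expectation, at most one $y\in Y$ has $T_y>\ln N$. Every other $y$ receives an answer $o$ with $\xi_o\le\mu(o)\ln N$, and the expected number of such $o$ is at most $|\mu|\ln N$. Since $|\mu|\ge1$, the expected number of distinct answers is at most $(1+\ln N)|\mu|$. For each $\lambda$, averaging over $Y$ shows that some realization of $s$ meets the claimed bound. ∎

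## 4 Private Covering

### 4.1 A new algorithm and bounds on the accuracy/privacy trade-off

A natural way to make a family $M$ private is to sample proportionally to $\bigvee_y e^{-\varepsilon d(x,y)}M_y$. This fails when each $M_y$ has a small exceptional part, because the exceptional parts of many databases can dominate the maximum. COVER instead admits $y$ at level $j$, with weight $e^{-\varepsilon j}$, only if it brings at least $\delta^j$ of new mass.

---

**Algorithm 1** $\mathrm{COVER}(x;M,\varepsilon,\delta,r,\eta)$

**Require:** A database $x\in\mathcal D$, distributions $(M_y)_{y\in H}$, and a floor $\eta\ge0$, with $\eta>0$ unless $H=\mathcal D$.

**Ensure:** An element of $\mathcal O\cup\{\bot\}$.

1. If $x\in H$, *pick* the pair $(x,0)$ and set $\nu\leftarrow M_x$. Otherwise set $\nu\leftarrow0$.
2. **While** some $y\in H$ and some integer $j$ with $d(x,y)\le j\le r$ satisfy $|(e^{-\varepsilon j}M_y-\nu)_+|\ge\delta^j$, *pick* such a pair $(y,j)$ by any fixed rule, and set $\nu\leftarrow\nu\vee e^{-\varepsilon j}M_y$.
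3. Return $o\in\mathcal O$ with probability $\nu(o)/(|\nu|+\eta)$, and $\bot$ with the remaining probability.

**Notations:** $\nu_x$ is the final value of $\nu$. We denote by $\tau_x$ the mass of $\bigvee e^{-\varepsilon r}M_y$, the maximum being taken over the picked pairs $(y,r)$ of the last level.

---

The loop terminates, since each iteration adds mass at least $\delta^r$ and $|\nu|\le|\mathcal O|$. The next lemma shows that only the last level can harm privacy.

**Lemma 2.** *If $\tau_x\le\delta\eta$ for all $x\in\mathcal D$, then COVER is $(2\varepsilon,2e^\varepsilon\delta)$-differentially private.*

*Proof.* Let $x\sim x'$, $m=|\nu_x|+\eta$ and $m'=|\nu_{x'}|+\eta$. A pair picked at level $j$ adds mass at least $\delta^j$, so
$$\sum_{(y,j)\text{ picked for }x}\delta^j\le|\nu_x| . \tag{2}$$
If $(y,j)$ is picked for $x$ and $j<r$, then $d(x',y)\le j+1\le r$. The loop for $x'$ has stopped, so
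$$|(e^{-\varepsilon(j+1)}M_y-\nu_{x'})_+|<\delta^{j+1}.$$
Summing over these pairs with (1) and (2), and adding the last level, one gets
$$|(e^{-\varepsilon}\nu_x-\nu_{x'})_+|\le\delta|\nu_x|+\tau_x\le\delta m .$$

Let $P,P'$ be the output distributions on $x,x'$, and let $a=e^\varepsilon\delta$. We may assume $a<1$. The floor is the same on both sides, so for every $Z\subset\mathcal O\cup\{\bot\}$,
$$mP(Z)\le e^\varepsilon m'P'(Z)+am. \tag{3}$$
Exchanging $x$ and $x'$ and taking for $Z$ the set of all outputs gives $(1-a)m'\le e^\varepsilon m$. Together with (3),
$$P(Z)-2a\le(1-a)(P(Z)-a)\le e^{2\varepsilon}P'(Z). \qquad ∎$$

**Lemma 3.** *Let $N=\lceil\delta^{-r}\rceil$, and let $M$ be a valid family with $\sigma_M(r,N)\le\delta^2e^{r\varepsilon}$. Then COVER with $\eta=\delta$ is $(2\varepsilon,2e^\varepsilon\delta)$-differentially private and solves $\Pi^r$ with probability $1-\delta$.*

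*Proof.* Suppose that at least $N$ pairs of level $r$ are picked for some $x$. The databases of the first $N$ form an $(r,N)$-list $Y$. Each of these pairs added mass at least $\delta^r$ to a measure dominating the previous ones. Hence
$$1\le N\delta^r\le\Big|\bigvee_{y\in Y}e^{-\varepsilon r}M_y\Big|\le\delta^2,$$
a contradiction. So fewer than $N$ such pairs are picked, and the bound on the spread gives $\tau_x\le\delta^2=\delta\eta$. Privacy follows from Lemma 2.

For $x\in H$, the measure $\nu_x$ is supported on $\Pi^r(x)$ and has mass at least 1. Thus $\bot$ has probability at most $\delta$. ∎

We can now state the main result.

**Theorem 3.** *Let $\Pi$ be any problem.*

1. *If an $(\varepsilon,\delta)$-differentially private algorithm solves $\Pi$ with probability $\beta>0$, then for all $r$ and $N$,*
$$L_\Pi(r,N)\le\beta^{-1}(1+\ln N)\,e^{r\varepsilon}(1+Nr\delta).$$
2. *If $L_\Pi(r,\lceil\delta^{-r}\rceil)\le\delta^2e^{r\varepsilon}$, then a $(2\varepsilon,2e^\varepsilon\delta)$-differentially private algorithm solves $\Pi^r$ with probability $1-\delta$.*

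*Proof.* For the first part, let $A_y$ be the output distribution on $y$. Let $M_y$ be $A_y$ conditioned on $\Pi(y)$, so that $M_y\le A_y/\beta$. If the list $Y$ lies within distance $r$ of $x$, then (1) and Theorem 1 give
$$\Big|\bigvee_{y\in Y}A_y\Big|\le e^{r\varepsilon}+\sum_{y\in Y}|(A_y-e^{r\varepsilon}A_x)_+|\le e^{r\varepsilon}(1+Nr\delta). \tag{4}$$
The second claim of Lemma 1 concludes. For the second part, apply Lemma 3 to the family given by the first claim of Lemma 1. ∎

The two parts match in the following sense.

**Corollary 1.** *Let $\varepsilon\le1$, $\delta\le\min(\varepsilon,1/10)$, $r=\lceil12\varepsilon^{-1}\ln(1/\delta)\rceil$ and $N=\lceil\delta^{-r}\rceil$. Each of the following statements implies the next.*

1. *An $(\varepsilon/2,\delta^{2r})$-differentially private algorithm solves $\Pi$ with probability $1/2$.*
2. *$L_\Pi(r,N)\le\delta^{-10}$.*
3. *A $(2\varepsilon,6\delta)$-differentially private algorithm solves $\Pi^r$ with probability $1-\delta$.*

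*Proof.* Let $\ell=\ln(1/\delta)$. One has $Nr\delta^{2r}\le2r\delta^r\le1$ and $e^{r\varepsilon/2}\le\sqrt e\,\delta^{-6}$. Since $\ell^2\le1/\delta$, one also has $1+\ln N\le2+13\ell^2/\varepsilon\le14\delta^{-2}$. Under statement 1, Theorem 3 thus gives $L_\Pi(r,N)\le56\sqrt e\,\delta^{-8}\le\delta^{-10}$. The second implication follows from $\delta^{-10}\le\delta^2e^{r\varepsilon}$. ∎

Read backwards, Corollary 1 says that counting is a complete method for lower bounds. Whenever statement 3 fails, some distribution on lists forces every deterministic solver to give more than $\delta^{-10}$ answers on average, and this distribution refutes statement 1.

### 4.2 A converse to group privacy and an extension theorem

**Theorem 4.** *Let $\mathcal A$ be $(k\varepsilon,\delta^k)$-private for groups of size $k$. There is a $(2\varepsilon,2e^\varepsilon\delta)$-differentially private algorithm $\mathcal B$ such that, for all $x$ and $Z$,*
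$$\mathbb P[\mathcal B(x)\in Z]\le e^{k\varepsilon}\,\mathbb P[\mathcal A(x)\in Z]+\delta .$$
*Moreover, $\mathcal B(x)$ is always a possible output of $\mathcal A$ on a database at distance less than $k$ from $x$.*

*Proof.* Let $M_y$ be the distribution of $\mathcal A(y)$. Let $\mathcal B$ be COVER with $H=\mathcal D$, $r=k$ and $\eta=0$. Throughout the loop $\nu\ge M_x$, so for $d(x,y)\le k$,
$$|(e^{-k\varepsilon}M_y-\nu)_+|\le e^{-k\varepsilon}\delta^k<\delta^k .$$
No pair of level $k$ is therefore picked. This proves the last claim, and privacy follows from Lemma 2 since $\tau_x=0$.

By (2), at most $\delta^{1-k}|\nu_x|$ pairs are picked. Each satisfies $|(M_y-e^{k\varepsilon}M_x)_+|\le\delta^k$. By (1), $\nu_x(Z)\le e^{k\varepsilon}M_x(Z)+\delta|\nu_x|$. Dividing by $|\nu_x|\ge1$ concludes. ∎

We next consider an algorithm defined only on a subset $H$. We call it *$(\varepsilon,\delta_0)$-private on $H$* if, for all $x,y\in H$ at finite distance and all $Z$,
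$$\mathbb P[\mathcal A(x)\in Z]\le e^{\varepsilon d(x,y)}\big(\mathbb P[\mathcal A(y)\in Z]+d(x,y)\,\delta_0\big).$$
By Theorem 1, this condition is necessary for an $(\varepsilon,\delta_0)$-differentially private extension to exist.

**Theorem 5.** *Let $r=\lceil\varepsilon^{-1}\ln(2/\delta^2)\rceil$ and $\delta_0\le\delta^r/(4r)$. Let $\mathcal A$ be $(\varepsilon,\delta_0)$-private on $H$. Then there is a $(6\varepsilon,2e^{3\varepsilon}\delta)$-differentially private algorithm on $\mathcal D$ whose output on each $x\in H$ is within total variation distance $\delta$ of $\mathcal A(x)$.*

*Proof.* Let $M_y$ be the distribution of $\mathcal A(y)$, let $\Pi(y)=\mathcal O$, and let $N=\lceil\delta^{-r}\rceil$. An $(r,N)$-list lies within distance $2r$ of any of its members. Arguing as in (4) around one member,
$$\sigma_M(r,N)\le e^{2r\varepsilon}(1+2Nr\delta_0)\le2e^{2r\varepsilon}\le\delta^2e^{3r\varepsilon}.$$
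Lemma 3, with $3\varepsilon$ in place of $\varepsilon$, gives privacy.

For $x,y\in H$ and $d(x,y)\le j\le r$, one has $|(e^{-3\varepsilon j}M_y-M_x)_+|\le r\delta_0<\delta^j$. The loop thus picks nothing and $\nu_x=M_x$. The output follows $M_x$ unless it is $\bot$, which has probability at most $\delta$. ∎

For $\varepsilon\le1$ and $\delta\le1/2$, Theorem 5 asks for $\ln(1/\delta_0)$ of order $\varepsilon^{-1}\ln^2(1/\delta)$.

### 4.3 The powers of $\delta$ are necessary

A single example, subsampled randomized response, limits all three results.

**Theorem 6.** *Let $K\ge1$, $\varepsilon\le1/(4K)$ and $\delta\le(2^{-5K}\varepsilon/9)^4$. For every $r$ and every $\gamma>0$, there are an integer $n$, a problem $\Pi$ on $\mathcal D=\{-1,1\}^n$ with the Hamming distance, and an algorithm $\mathcal A$ such that:*

1. *$\mathcal A$ solves $\Pi$ with probability $1-\gamma$.*
2. *For every $k$, $\mathcal A$ is $(k\varepsilon,\delta^{k/(10K)})$-private for groups of size $k$.*
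3. *Every $(K\varepsilon,\delta)$-differentially private $\mathcal B$ has $\mathbb P[\mathcal B(x)\in\Pi^r(x)]\le\delta^{1/4}$ for some $x$.*

*Proof.* Let $c=K\varepsilon\le1/4$ and $p=2^{-5K}\sqrt\delta$. Answers are vectors $z\in\{-1,0,1\}^n$, and $\|z\|$ is the number of nonzero entries. Set
$$\Pi(x)=\{z:\ \|z\|\ge pn/2,\ \ \langle z,x\rangle\ge\tfrac32c\|z\|\}.$$
The algorithm $\mathcal A$ treats coordinates independently. With probability $1-p$ it sets $z_i=0$. Otherwise it sets $z_i=x_i$ or $z_i=-x_i$, with odds $e^{5c}:1$.

*Claim 1.* Given $z_i\ne0$, the mean of $z_ix_i$ is $\tanh(5c/2)\ge2c$. The claim holds for large $n$ by the law of large numbers.

*Claim 2.* Let $x$ and $y$ differ in at most $k$ coordinates. If $z$ is nonzero on at most $k/(5K)$ of them, its likelihood ratio is at most $e^{k\varepsilon}$. The other outputs have total probability at most $2^kp^{k/(5K)}=\delta^{k/(10K)}$.

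*Claim 3.* We use a guessing argument of the kind used in privacy auditing [23]. Let $x$ be uniform and $z=\mathcal B(x)$, reading $\bot$ as the zero vector. For integers $t\ge0$, let
$$G_t=\{\|z\|\ge pn/2,\ \langle z,x\rangle\ge c\|z\|+2t\},\qquad a_t=\mathbb E\big[\mathbf 1_{G_t}\|z\|\big]/n .$$
If $(x,z)\in G_{t+1}$ and $z_i=x_i$, then flipping $x_i$ gives a pair in $G_t$ with $z_i=-x_i$. Privacy thus implies
$$\mathbb P[G_{t+1},\,z_i=x_i]\le e^c\,\mathbb P[G_t,\,z_i=-x_i]+\delta .$$
On each $G_t$, at least $(1+c)\|z\|/2$ entries of $z$ agree with $x$, and at most $(1-c)\|z\|/2$ are opposite to it. Summing over $i$ gives
$$a_{t+1}\le e^c\,\frac{1-c}{1+c}\,a_t+2\delta\le e^{-c}a_t+2\delta .$$
Since $a_0\le1$, one gets $a_t\le e^{-ct}+4\delta/c$.

Now $z\in\Pi^r(x)$ implies $G_t$ for $t=\lfloor cpn/8\rfloor-r$, and $\mathbb P[G_t]\le2a_t/p$. For large $n$, the average success probability is therefore at most $9\delta/(pc)\le\delta^{1/4}$. ∎

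**Corollary 2.** *Theorem 4 is false with $\delta^{k/40}$ in place of $\delta^k$. The second part of Theorem 3 is false with lists of length $\lfloor\delta^{-r/80}\rfloor$. For $K,\varepsilon,\delta$ as in Theorem 6 and*
$$\delta_0=\exp\Big(-\frac{\ln^2(1/\delta)}{160K^2\varepsilon}\Big),$$
*some algorithm is $(\varepsilon,\delta_0)$-private on a set $H$, while no $(K\varepsilon,\delta)$-differentially private algorithm is within total variation distance $1/2$ of it on all of $H$.*

*Proof.* Let $\ell=\ln(1/\delta)$ and $\delta'=\delta/6\ge\delta^2$.

For the first statement take $K=2$ and $\gamma=e^{-k\varepsilon}/4$. Then $\mathcal A$ is $(k\varepsilon,\delta'^{\,k/40})$-private for groups of size $k$. The modified Theorem 4 would give a $(2\varepsilon,\delta)$-private algorithm solving $\Pi$ with probability $1/2$, against Claim 3.

For the second take $K=4$, $\gamma=1/2$ and $N=\lfloor\delta'^{\,-r/80}\rfloor\le\delta^{-r/40}$. As in (4), the outputs of $\mathcal A$ conditioned on validity have spread at most $2(e^{r\varepsilon}+1)$. By Lemma 1, $L_\Pi(r,N)\le4(1+r\ell)e^{r\varepsilon}$, which is at most $\delta'^2e^{2r\varepsilon}$ for large $r$. The modified Theorem 3, with parameters $(2\varepsilon,\delta')$, would contradict Claim 3.

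For the third take $\gamma=1/6$ and $r=\lfloor\ell/(8K\varepsilon)\rfloor\ge\ell/(16K\varepsilon)$. Let $H$ be a maximal set with pairwise distances at least $r$. By Claim 2, $\mathcal A$ is $(\varepsilon,\delta_0)$-private on $H$. An extension $\mathcal B$ as in the statement would succeed with probability at least $1/3$ on $H$. Every $x$ is within distance $r$ of $H$, so Theorem 1 gives
$$\mathbb P[\mathcal B(x)\in\Pi^r(x)]\ge e^{-K\varepsilon r}/3-r\delta\ge\delta^{1/8}/3-\delta^{1/4}>\delta^{1/4}.$$
This again contradicts Claim 3. ∎

### 4.4 Comparison with the State of the Art

**Table 1:** Structural results for pure and approximate privacy.

| Question | $\delta=0$ | $\delta>0$ (this paper) |
|---|---|---|
| Counting characterization | Representation dimension [3] | Answer count on lists of length $\delta^{-\Theta(r)}$ |
| Extension from a subset | Always possible [4] | Threshold $\ln(1/\delta_0)=\Theta(\varepsilon^{-1}\ln^2(1/\delta))$ |
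| From groups to individuals | Pointwise envelope, in the spirit of [4] | Threshold $\delta^{\Theta(k)}$ |

The closest works are [3] and [4]. Both rely on pointwise bounds between output probabilities, which are lost when $\delta>0$. Discounting a database exponentially with its distance is an idea we borrow from [4] and from the inverse sensitivity mechanism [2]. The new ingredient of COVER is the threshold $\delta^j$, which removes all dependence on the number of neighbors. Passing from bounds on finite maxima to a dominating measure is reminiscent of Pisier's factorization theorem [21].

For statistical tasks, approximate privacy is known to be equivalent to replicability [5], and is closely related to list replicability [8,13]. These results compare independent samples and change the sample size polynomially, so they do not apply to a worst-case weighted graph. The Littlestone dimension characterizes which concept classes are privately learnable [1], but is specific to classification. Canonne *et al.* [7] relate private summation with few random bits to partitions in which every small ball meets few cells. This corresponds to lists of unbounded length in our setting.

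## 5 Application to Weighted Graphs

We return to the setting of [20], where $\mathcal D=\mathbb R^E$ and $w\sim w'$ when $\|w-w'\|_\infty\le1$. Every database then has infinitely many neighbors, so exceptional events cannot be removed by a union bound. Unless stated otherwise, $\varepsilon,\delta,r,N$ are as in Corollary 1.

### 5.1 Optimization

Let $\mathcal F$ be any family of subgraphs with at most $q$ edges, such as spanning trees, perfect matchings or Hamiltonian cycles. Let $\Pi_\alpha(w)$ be the set of members of $\mathcal F$ whose weight is within $\alpha$ of the minimum. Let $\alpha^*(\varepsilon,\delta)$ be the infimum of the $\alpha$ for which an $(\varepsilon,\delta)$-differentially private algorithm solves $\Pi_\alpha$ with probability $1/2$. Let $\alpha^\#$ be the infimum of the $\alpha$ with $L_{\Pi_\alpha}(r,N)\le\delta^{-10}$.

**Theorem 7.** *For every topology and every family $\mathcal F$,*
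$$\alpha^*(2\varepsilon,6\delta)-2rq\ \le\ \alpha^\#\ \le\ \alpha^*(\varepsilon/2,\delta^{2r}).$$
*Moreover, for every integer $k\ge r$,*
$$\alpha^*(2\varepsilon,6\delta)\le k\left(\alpha^*(k\varepsilon/2,\delta^{2k})+2q\right).$$

*Proof.* Moving the weights by at most $r$ changes the weight of each member of $\mathcal F$ by at most $rq$. Hence $\Pi_\alpha^r(w)\subset\Pi_{\alpha+2rq}(w)$, and the first claim follows from Corollary 1.

For the second, let $\mathcal A$ be $(k\varepsilon/2,\delta^{2k})$-differentially private and solve $\Pi_\alpha$ with probability $1/2$. Then $w\mapsto\mathcal A(w/k)$ has the same parameters for groups of size $k$, and solves $\Pi_{k\alpha}$ with probability $1/2$. Let $M$ be its output distributions conditioned on validity. As in (4),
$$\sigma_M(k,\lceil\delta^{-k}\rceil)\le2(e^{k\varepsilon/2}+1)\le\delta^2e^{k\varepsilon}.$$
Lemma 3, with radius $k$, concludes. ∎

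For spanning trees, the additive term $2rq$ is $O(|V|\ln(1/\delta)/\varepsilon)$, far below the optimal worst-case error $\tilde\Theta(|V|^{3/2})$ of [19]. The second inequality shows that, for small enough $\delta$, multiplying the privacy budget by $k$ divides the error by at most about $k$. Lower bounds proved for small $\varepsilon$ thus transfer to large $\varepsilon$ with a linear loss.

### 5.2 Clustering

Let $C$ be any deterministic clustering method, for instance the MSDR algorithm [24] used in [20]. Call a partition *$b$-faithful* if it equals $C(w')$ for some $w'$ with $\|w'-w\|_\infty\le b$. Relaxing this problem by $r$ only replaces $b$ by $b+r$. Define $b^*$ and $b^\#$ in the same way as $\alpha^*$ and $\alpha^\#$. Corollary 1 then gives
$$b^*(2\varepsilon,6\delta)-r\le b^\#\le b^*(\varepsilon/2,\delta^{2r}),$$
with no continuity or separation assumption on $C$.

Finally, consider the pipeline of Example 1, with an $(\varepsilon,\delta_0)$-differentially private clustering step and $2ke^{2k\varepsilon}\delta_0\le\delta^k$. By Theorem 1, it is $(2k\varepsilon,\delta^k)$-private for groups of size $k$. Theorem 4 turns it into a $(4\varepsilon,2e^{2\varepsilon}\delta)$-differentially private algorithm. Any accuracy guarantee that failed with probability $\gamma$ now fails with probability at most $e^{2k\varepsilon}\gamma+\delta$.

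## 6 Conclusion

We showed that approximate differential privacy is governed by the number of distinct answers a deterministic solver must give on bounded lists of nearby databases. The same construction gives a converse to group privacy and an extension theorem, with exponents of $\delta$ that are optimal up to constants.

We leave two questions open. The first is to find problems for which COVER can be run in polynomial time. The second is to evaluate the answer count for general families of subgraphs. By Theorem 7, this would decide whether every optimization problem with $O(|V|)$-edge solutions admits error $\tilde O(|V|^{3/2})$, as spanning trees do.
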